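# A PROJECTION PROOF OF THE POD ERROR ESTIMATE FOR ABSTRACT LINEAR-QUADRATIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hinze and Volkwein on POD Galerkin approximations of linear-quadratic parabolic control problems with a closed convex control set and a positive control cost. One integration by parts shows that the exact and the reduced optimal control arise by projecting two points onto the same convex set. Unique solvability and the bound of the control error by the adjoint error, with the original constant, then follow together from the projection theorem.

*Key words and phrases.* Optimal control, proper orthogonal decomposition, error estimates, metric projection.

## 1. Introduction

Proper orthogonal decomposition (POD) replaces the state equation of a control problem by a Galerkin system of small dimension. Hinze and Volkwein [9, Theorem 4.7 and (4.15)] estimated the effect of this replacement on the optimal control. We reprove their theorem for the coercive parabolic problem of Section 2, with a nonempty closed convex set of controls, a bounded control operator $\mathcal B$ and a control cost $\sigma>0$ (see Theorem 4.3 and Corollary 4.4).

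**Main result:** The exact and the reduced optimality conditions have unique solutions $\bar u$ and $\bar u^\ell$, and

$$\|\bar u-\bar u^\ell\|_{\mathcal U}\le\frac1\sigma\,\|\mathcal B^\star(\bar p-\bar p^\ell)\|_{\mathcal U},$$

where $\bar p$ and $\bar p^\ell$ are the exact and the reduced adjoint state for the same control $\bar u$.

The proof uses the graph of the reduced tracking residual over the admissible controls. Put $d=\sigma^{-1}\mathcal B^\star(\bar p-\bar p^\ell)$. The point of this graph nearest to $(0,0)$ lies over $\bar u^\ell$, and the point nearest to $(d,0)$ lies over $\bar u$. Since projections do not increase distances, $\|\bar u-\bar u^\ell\|_{\mathcal U}\le\|d\|_{\mathcal U}$.

We compare this with earlier work. The proof in [9] follows [7]. The shortest versions of that argument known to us are those in [8, Chapter 3], [6] and [2, Lemma 27]. They rest on a separate existence and optimality theory for the reduced problem. They then add the two variational inequalities, insert an intermediate adjoint state, and determine the sign of the remaining term by duality. Here a single identity replaces the separate existence theory, the splitting and the sign argument. The earlier argument is already short, and the gain lies in merging these steps. Two inequalities are still added once, in the elementary proof of the projection theorem, which we include.

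The ingredients are classical. For quadratic control problems as minimum norm problems, see [11]. The device of viewing one control as the solution of a linearly perturbed problem is used for POD by Tröltzsch and Volkwein [13], with the roles of the two models exchanged. Nonexpansive dependence on such a perturbation is an instance of Moreau's theorem on proximal maps [12]. Our contribution is only the arrangement of these ideas around one graph. A different analysis, which leads to quasi-best approximation results, is given in [5].

Sections 2 and 3 describe the control problem and its discretization. Section 4 contains the proof, and Section 5 shows that the constant is attained.

## 2. The linear-quadratic optimal control problem

Let $V\subset H=H'\subset V'$ be real separable Hilbert spaces with dense embeddings and $\|\varphi\|_H\le c_V\|\varphi\|_V$. We write $a(\cdot,\cdot)$ for the inner product of $V$ and $\langle\cdot,\cdot\rangle$ for the pairing of $V'$ with $V$. For $T>0$ let $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V')$.

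We use two standard facts [3, Chapter XVIII]. First, $W(0,T)$ embeds continuously into $C([0,T];H)$, and for $w,p\in W(0,T)$

$$\int_0^T\langle w_t,p\rangle+\langle p_t,w\rangle\,\mathrm dt=\langle w(T),p(T)\rangle_H-\langle w(0),p(0)\rangle_H.\tag{2.1}$$

Second, for $(f,\phi)\in L^2(0,T;V')\times H$ there is a unique $y=\mathcal S(f,\phi)\in W(0,T)$ with

$$\langle y_t,\varphi\rangle+a(y,\varphi)=\langle f,\varphi\rangle\ \text{ a.e. in }(0,T),\qquad\langle y(0),\varphi\rangle_H=\langle\phi,\varphi\rangle_H\tag{2.2}$$

for all $\varphi\in V$, and the linear operator $\mathcal S$ is bounded.

Let $\mathcal U=\mathcal U'$ be a real Hilbert space, and let $\mathcal U_{\mathsf{ad}}\subset\mathcal U$ be nonempty, closed and convex. Let $\mathcal B:\mathcal U\to L^2(0,T;V')$ be linear and bounded, with dual $\mathcal B^\star:L^2(0,T;V)\to\mathcal U$. Fix $y_0,z_2\in H$, $z_1\in L^2(0,T;H)$, $\alpha_1,\alpha_2\ge0$ and $\sigma>0$. The state belonging to $u$ is $y[u]=\mathcal S(\mathcal Bu,y_0)$. The control problem is to minimize $J(y[u],u)$ over $\mathcal U_{\mathsf{ad}}$, where

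$$J(y,u)=\frac{\alpha_1}2\|y-z_1\|^2_{L^2(0,T;H)}+\frac{\alpha_2}2\|y(T)-z_2\|_H^2+\frac\sigma2\|u\|_{\mathcal U}^2.$$

For $y=y[u]$, the adjoint state $p=p[u]\in W(0,T)$ solves

$$-\langle p_t,\varphi\rangle+a(p,\varphi)=\alpha_1\langle z_1-y,\varphi\rangle_H\ \text{ a.e.},\qquad\langle p(T),\varphi\rangle_H=\alpha_2\langle z_2-y(T),\varphi\rangle_H\tag{2.3}$$

for all $\varphi\in V$. This is a problem of type (2.2) in reversed time. With $G(u)=\sigma u-\mathcal B^\star p[u]$, the optimality condition for $\bar u\in\mathcal U_{\mathsf{ad}}$ reads

$$\langle G(\bar u),v-\bar u\rangle_{\mathcal U}\ge0\quad\text{for all }v\in\mathcal U_{\mathsf{ad}}.\tag{2.4}$$

Its solvability and its equivalence to the control problem will come out of the proof.

## 3. The POD Galerkin approximation

**3.1. The POD space.** Given a trajectory $y\in H^1(0,T;V)$, set

$$\mathcal R\varphi=\int_0^T\langle\varphi,y\rangle_V\,y+\langle\varphi,y_t\rangle_V\,y_t\,\mathrm dt\quad\text{for }\varphi\in V.$$

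This operator is self-adjoint and nonnegative, with finite trace $\|y\|^2_{H^1(0,T;V)}$. Hence $V$ has an orthonormal basis of eigenvectors $\psi_i$, where $\psi_1,\dots,\psi_\ell$ belong to the $\ell$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_\ell$. The POD space is $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$. The main result holds equally for any other finite-dimensional subspace $V^\ell\subset V$.

**3.2. The reduced state and adjoint equations.** Restrict the test functions in (2.2) to $V^\ell$ and seek the solution in $H^1(0,T;V^\ell)\subset W(0,T)$. The result is a linear system of ordinary differential equations with an invertible mass matrix and a square integrable right-hand side. It therefore has a bounded linear solution operator $\mathcal S^\ell:L^2(0,T;V')\times H\to W(0,T)$. No bound uniform in $\ell$ is needed.

Put $y^\ell[u]=\mathcal S^\ell(\mathcal Bu,y_0)$. Let $p^\ell[u]\in H^1(0,T;V^\ell)$ solve (2.3) for $y=y^\ell[u]$ and all $\varphi\in V^\ell$. With $G^\ell(u)=\sigma u-\mathcal B^\star p^\ell[u]$, the reduced optimality condition for $\bar u^\ell\in\mathcal U_{\mathsf{ad}}$ is

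$$\langle G^\ell(\bar u^\ell),v-\bar u^\ell\rangle_{\mathcal U}\ge0\quad\text{for all }v\in\mathcal U_{\mathsf{ad}}.\tag{3.1}$$

We let $\ell=\infty$ stand for the exact problem, so that $V^\infty=V$, $\mathcal S^\infty=\mathcal S$, $G^\infty=G$, and so on.

## 4. Error estimates

We first recall the projection theorem [1, Theorem 5.2 and Proposition 5.3] and its usual proof.

**Lemma 4.1.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $X$. For each $\xi\in X$ there is exactly one $x=\Pi\xi\in K$ with*

$$\langle x-\xi,k-x\rangle_X\ge0\quad\text{for all }k\in K.\tag{4.1}$$

*It is the unique point of $K$ nearest to $\xi$, and $\|\Pi\xi-\Pi\xi'\|_X\le\|\xi-\xi'\|_X$.*

*Proof.* By the parallelogram law, a sequence in $K$ minimizing the distance to $\xi$ is Cauchy. Hence a nearest point exists. Every nearest point $x$ satisfies (4.1), as one sees by expanding $\|x+s(k-x)-\xi\|_X^2\ge\|x-\xi\|_X^2$ and letting $s\downarrow0$. If $x,x'$ satisfy (4.1) for $\xi,\xi'$, the choices $k=x'$ and $k=x$ add up to $\|x-x'\|_X^2\le\langle\xi-\xi',x-x'\rangle_X$. This gives both uniqueness and the last claim. ☐

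Let $Y=L^2(0,T;H)\times H$, and equip $X=\mathcal U\times Y$ with the Hilbert norm $\|(u,r)\|_X^2=\sigma\|u\|_{\mathcal U}^2+\|r\|_Y^2$. Define

$$r^\ell(u)=\big(\sqrt{\alpha_1}\,(y^\ell[u]-z_1),\ \sqrt{\alpha_2}\,(y^\ell[u](T)-z_2)\big),\qquad x^\ell(u)=(u,r^\ell(u)).$$

Then $J(y^\ell[u],u)=\frac12\|x^\ell(u)\|_X^2$. The set $K^\ell=x^\ell(\mathcal U_{\mathsf{ad}})$ is the graph of a continuous affine map over $\mathcal U_{\mathsf{ad}}$, so it is nonempty, closed and convex. Let $\Pi^\ell$ be the projection onto it.

**Lemma 4.2.** *For $\ell\le\infty$, $u\in\mathcal U_{\mathsf{ad}}$ and $d\in\mathcal U$,*

$$\langle G^\ell(u)-\sigma d,v-u\rangle_{\mathcal U}\ge0\ \text{ for all }v\in\mathcal U_{\mathsf{ad}}\quad\Longleftrightarrow\quad x^\ell(u)=\Pi^\ell(d,0).$$

*Proof.* Write $y=y^\ell[u]$, $p=p^\ell[u]$ and $w=y^\ell[v]-y=\mathcal S^\ell(\mathcal B(v-u),0)$. Both $p$ and $w$ take values in $V^\ell$, and $w(0)=0$. Test the equation for $w$ with $p$, apply (2.1), and test the equation for $p$ with $w$:

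$$\begin{aligned}\langle\mathcal B^\star p,v-u\rangle_{\mathcal U}&=\int_0^T\langle w_t,p\rangle+a(w,p)\,\mathrm dt\\&=\int_0^T-\langle p_t,w\rangle+a(p,w)\,\mathrm dt+\langle p(T),w(T)\rangle_H\\&=\alpha_1\int_0^T\langle z_1-y,w\rangle_H\,\mathrm dt+\alpha_2\langle z_2-y(T),w(T)\rangle_H.\end{aligned}\tag{4.2}$$

The last line is $-\langle r^\ell(u),r^\ell(v)-r^\ell(u)\rangle_Y$. Therefore

$$\langle G^\ell(u)-\sigma d,v-u\rangle_{\mathcal U}=\langle x^\ell(u)-(d,0),\,x^\ell(v)-x^\ell(u)\rangle_X,$$

and the claim is (4.1). ☐

**Theorem 4.3.** *In the setting of Section 2, let $V^\ell\subset V$ be finite-dimensional. Then (2.4) and (3.1) have unique solutions $\bar u$ and $\bar u^\ell$. They are the minimizers over $\mathcal U_{\mathsf{ad}}$ of $J(y[u],u)$ and $J(y^\ell[u],u)$, respectively. With $\bar p=p[\bar u]$ and $\bar p^\ell=p^\ell[\bar u]$,*

$$\|\bar u-\bar u^\ell\|_{\mathcal U}\le\frac1\sigma\,\|\mathcal B^\star(\bar p-\bar p^\ell)\|_{\mathcal U}.\tag{4.3}$$

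*Proof.* By Lemma 4.2, inequality (3.1) says that $x^\ell(\bar u^\ell)=\Pi^\ell(0,0)$, the element of least norm in $K^\ell$. As $x^\ell$ is injective, this proves existence, uniqueness and optimality, also for $\ell=\infty$.

Now let $d=\sigma^{-1}\mathcal B^\star(\bar p-\bar p^\ell)$. Then $G^\ell(\bar u)-\sigma d=G(\bar u)$, so (2.4) and Lemma 4.2 give $x^\ell(\bar u)=\Pi^\ell(d,0)$. Hence

$$\sqrt\sigma\,\|\bar u-\bar u^\ell\|_{\mathcal U}\le\|\Pi^\ell(d,0)-\Pi^\ell(0,0)\|_X\le\|(d,0)\|_X=\sqrt\sigma\,\|d\|_{\mathcal U}.\qquad☐$$

It remains to translate (4.3) into the operator notation of [9]. Let $\mathcal Ef=(f,0)$ for $f\in L^2(0,T;V')$, and let $\Xi(g,h)\in W(0,T)'$, for $(g,h)\in Y$, be the functional

$$w\mapsto\alpha_1\int_0^T\langle g,w\rangle_H\,\mathrm dt+\alpha_2\langle h,w(T)\rangle_H.$$

Put $\Theta y=\Xi(y,y(T))$, $\mathcal Q^\ell=\mathcal E^\star(\mathcal S^\ell)^\star\Theta\mathcal S^\ell$ and $\mathcal Q=\mathcal Q^\infty$, where stars denote dual operators.

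**Corollary 4.4.** *Under the assumptions of Theorem 4.3,*

$$\begin{aligned}\sigma\|\bar u-\bar u^\ell\|_{\mathcal U}&\le\big\|\mathcal B^\star(\mathcal Q^\ell-\mathcal Q)(\mathcal B\bar u,y_0)+\mathcal B^\star\mathcal E^\star(\mathcal S^\star-(\mathcal S^\ell)^\star)\Xi(z_1,z_2)\big\|_{\mathcal U}\\&\le\big\|\mathcal B^\star(\mathcal Q^\ell-\mathcal Q)(\mathcal B\bar u,y_0)\big\|_{\mathcal U}+\big\|\mathcal B^\star\mathcal E^\star(\mathcal S^\star-(\mathcal S^\ell)^\star)\Xi(z_1,z_2)\big\|_{\mathcal U}.\end{aligned}$$

*These are the estimates (4.15) and (4.14) of [9], respectively.*

*Proof.* Identity (4.2) holds for every $v\in\mathcal U$, with $w=\mathcal S^\ell\mathcal E\mathcal B(v-u)$. It thus states that

$$\mathcal B^\star p^\ell[u]=\mathcal B^\star\mathcal E^\star(\mathcal S^\ell)^\star\Xi(z_1,z_2)-\mathcal B^\star\mathcal Q^\ell(\mathcal Bu,y_0).$$

Insert this into (4.3) for the given $\ell$ and for $\ell=\infty$, and use the triangle inequality. ☐

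**Remark 4.5.** Keeping the $Y$-component in the proof of Theorem 4.3 gives a bound for $e=y^\ell[\bar u]-y^\ell[\bar u^\ell]$ as well:

$$\sigma\|\bar u-\bar u^\ell\|_{\mathcal U}^2+\alpha_1\|e\|^2_{L^2(0,T;H)}+\alpha_2\|e(T)\|_H^2\le\frac1\sigma\|\mathcal B^\star(\bar p-\bar p^\ell)\|^2_{\mathcal U}.$$

Estimates with such a left-hand side are known, see [2, Lemma 27]. ◊

The proof of the main result is complete. For convenience we add the link with the POD eigenvalues, compare [9, Proposition 4.9]. Its proof is the standard energy argument of [9, 10], and we claim no simplification of it. Let $\mathcal P^\ell$ be the $V$-orthogonal projection onto $V^\ell$, and write $\|e\|_E^2=\|e\|^2_{C([0,T];H)}+\|e\|^2_{L^2(0,T;V)}$.

**Proposition 4.6.** *Let $u\in\mathcal U$, suppose that $y=y[u]\in H^1(0,T;V)$, and let $V^\ell$ be the POD space of this trajectory. Then*

$$\|y-y^\ell[u]\|_E^2\le C\sum_{i>\ell}\lambda_i.\tag{4.4}$$

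*If also $p=p[u]\in H^1(0,T;V)$, then*

$$\|p-p^\ell[u]\|_E^2\le C\Big(\sum_{i>\ell}\lambda_i+\|p-\mathcal P^\ell p\|^2_{H^1(0,T;V)}\Big).\tag{4.5}$$

*Here $C$ depends only on $T$, $c_V$, $\alpha_1$ and $\alpha_2$. If these hypotheses hold for $u=\bar u$, then $\|\bar u-\bar u^\ell\|^2_{\mathcal U}$ is at most $\sigma^{-2}\|\mathcal B\|^2$ times the right-hand side of (4.5).*

*Proof.* Let $(g,h)\in Y$, and let $e\in H^1(0,T;V)$ satisfy

$$\langle e_t,\varphi\rangle_H+a(e,\varphi)=\langle g,\varphi\rangle_H\ \text{ a.e.},\qquad\langle e(0),\varphi\rangle_H=\langle h,\varphi\rangle_H$$

for all $\varphi\in V^\ell$. Put $\vartheta=\mathcal P^\ell e$ and $\varrho=e-\vartheta$, so that $a(\varrho,\vartheta)=0$. Testing with $\vartheta$ and using Young's inequality yields

$$\frac{\mathrm d}{\mathrm dt}\|\vartheta\|_H^2+\|\vartheta\|_V^2\le c_V^2\|g-\varrho_t\|_H^2,\qquad\|\vartheta(0)\|_H\le\|h-\varrho(0)\|_H.$$

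Integration and the continuous embedding $H^1(0,T;V)\hookrightarrow C([0,T];V)$ [4, Section 5.9] give

$$\|e\|_E^2\le C\big(\|(g,h)\|_Y^2+\|\varrho\|^2_{H^1(0,T;V)}\big).$$

For (4.4), take $e=y-y^\ell[u]$ and $(g,h)=0$. By Parseval's identity,

$$\|\varrho\|^2_{H^1(0,T;V)}=\|y-\mathcal P^\ell y\|^2_{H^1(0,T;V)}=\sum_{i>\ell}\langle\mathcal R\psi_i,\psi_i\rangle_V=\sum_{i>\ell}\lambda_i.$$

For (4.5), take $e=(p-p^\ell[u])(T-\cdot)$, $g=\alpha_1(y^\ell[u]-y)(T-\cdot)$ and $h=\alpha_2(y^\ell[u]-y)(T)$, and bound $(g,h)$ by (4.4). The last assertion follows from (4.3). ☐

## 5. An example

The factor $1/\sigma$ in (4.3) cannot be lowered for any $\sigma>0$. Let $V=H=\mathbb R^2$ with the Euclidean inner product and unit vectors $\mathbf e_1,\mathbf e_2$. Choose

$$\mathcal U_{\mathsf{ad}}=\mathcal U=L^2(0,T),\quad\mathcal Bu=u\,\mathbf e_2,\quad y_0=\mathbf e_1,\quad z_2=\mathbf e_2,\quad\alpha_1=0,\quad\alpha_2=1.$$

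The uncontrolled trajectory $e^{-t}\mathbf e_1$ has the POD space $V^1=\operatorname{span}\{\mathbf e_1\}$. Hence $\mathcal B^\star p^1[u]=0$ for all $u$, and $\bar u^1=0$. The exact control satisfies $\sigma\bar u=\mathcal B^\star\bar p$, and it is nonzero because $G(0)(t)=-e^{t-T}$. Both sides of (4.3) therefore equal $\|\bar u\|_{\mathcal U}>0$.
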